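# Sublogarithmic termination of a regularizing Levenberg-Marquardt scheme in Banach spaces under Hanke's nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizing Levenberg-Marquardt scheme reaches the noise level $\delta$ of a nonlinear ill-posed problem in $O(|\log\delta|)$ Newton steps. We modify it by moving each point of linearization within a small trust region. This adds one convex problem per step, but no evaluation of the operator or its derivative. Let the solution space be uniformly convex and uniformly smooth, and let the initial guess be close to a solution. Under the tangential cone condition with constant below $1/3$, the modified scheme converges to the same solution as the original one and obeys a smaller asymptotic bound on the number of steps. If the space is $p$-convex and the cone constant at distance $t$ is $O(t^\theta)$, where $\theta=1$ is Hanke's condition, it stops after at most $(p/\theta+o(1))|\log\delta|/\log|\log\delta|$ steps. No source condition is needed. In $\ell^p$, $p\ge2$, this bound, including its constant, is optimal in the worst case among deterministic methods that evaluate the operator and its derivative. Under the cone condition alone, no such method improves on the order $|\log\delta|$.

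**Key words.** Nonlinear inverse problems in Banach spaces, Levenberg-Marquardt scheme, discrepancy principle, Bregman projection, trust region, evaluation complexity

**AMS subject classifications.** 65J15, 65J20, 65Y20

## 1. Introduction

We are concerned with ill-posed equations

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subset\mathcal X\to\mathcal Y$ is a Fréchet differentiable map between real Banach spaces, and $y$ is known only through data $y^\delta$ with $\|y^\delta-y\|\le\delta$. In parameter identification, every new point at which $F$ is evaluated or linearized requires the solution of a new differential equation. The number of such points needed to bring the residual down to the noise level is therefore a basic measure of cost.

Hanke [4] introduced the regularizing Levenberg-Marquardt scheme in Hilbert spaces, as an inexact Newton method in the sense of [3]. Under the condition

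$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le K\|\bar x-x\|\,\|F(\bar x)-F(x)\| \tag{1.2}$$

he proved that it converges and that the discrepancy principle stops it after $n_\delta=O(1+|\log\delta|)$ steps. Jin [8] obtained the same conclusions for uniformly convex and uniformly smooth $\mathcal X$ and smooth $\mathcal Y$. He used the tangential cone condition of [6], in which $K\|\bar x-x\|$ is replaced by a constant $\eta$, and required $\eta<1/3$.

Later work has supplied order optimal error estimates [5], uniformly convex penalties [9], relaxed parameter rules [13], and a unified treatment of the inexact Newton methods of [17] in Banach spaces [14]. The recent analysis under Hölder stability in [7] again gives $O(1+|\log\delta|)$ steps. Superlinear convergence is known for regularized Gauss-Newton methods with exact penalization, but under a benchmark source condition [10]. We know of no bound below $|\log\delta|$ that is free of source conditions and stability estimates. The obstacle is that the linearization error at the solution is controlled through the distance to the solution, and this distance may decay arbitrarily slowly.

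In this paper we use the lengths of the steps instead, which are controlled without any smoothness of the solution. We keep the Levenberg-Marquardt step, but take the next linearization at a point that minimizes the linearized residual in a ball of radius $\sigma$ around the new iterate. For $\sigma=0$ this is the scheme of [8]. For suitable $\sigma=\sigma(\delta)\to0$, Theorem 4.3 shows that the limit is unchanged and gives the following bounds.

* Under the cone condition and the parameter restrictions of [8], the asymptotic bound on $n_\delta/|\log\delta|$ becomes strictly smaller.
* If the cone constant tends to zero with $\|\bar x-x\|$, then $n_\delta=o(|\log\delta|)$, and the cone constant on the whole neighborhood need only be less than $1$.
* If in addition $\mathcal X$ is $p$-convex and the cone constant is $O(\|\bar x-x\|^\theta)$ with $0<\theta\le1$, then

$$n_\delta\le\Big(\frac p\theta+o(1)\Big)\frac{|\log\delta|}{\log|\log\delta|}. \tag{1.3}$$

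In Hilbert spaces under Hanke's condition (1.2), the constant in (1.3) is $2$. Theorem 5.2 shows that in $\ell^p$ no deterministic method can improve (1.3) for all problems of this class. It also shows that the order $|\log\delta|$ cannot be improved under the cone condition alone, so an assumption such as (1.2) is needed. All these counts refer to evaluations of $F$ and $F'$, not to the work spent on the convex subproblems.

Several ingredients come from earlier work. The monotonicity and Cauchy sequence arguments follow [4, 6, 8], and the description of the step as a projection is used in [13]. Trust region steps are classical [15] and have served as a regularization in [11]. Linearizing at an auxiliary point while stepping from the old iterate is the pattern of the extragradient method [12]. Superlinear rates derived from a summability estimate are familiar for quasi-Newton methods [18]. The lower bound uses the resisting oracle technique [16] with a chain construction in the spirit of [1].

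Section 2 collects the facts on Bregman distances that we need. Section 3 states the method and estimates its stopping index. Section 4 proves convergence and the main theorem, and Section 5 proves the lower bound.

## 2. Preliminaries

Throughout, $1<p<\infty$, the space $\mathcal X$ is uniformly convex and uniformly smooth, and $\mathcal Y$ is an arbitrary Banach space. In particular $\mathcal X$ is reflexive. The duality mapping $J_p:\mathcal X\to\mathcal X^*$ is the derivative of $x\mapsto\|x\|^p/p$, and the associated Bregman distance is

$$\Delta_p(\bar x,x)=\frac1p\|\bar x\|^p-\frac1p\|x\|^p-\langle J_p(x),\bar x-x\rangle\ge0 .$$

Expanding the definition gives

$$\Delta_p(u,x)=\Delta_p(u,\bar x)+\Delta_p(\bar x,x)+\langle J_p(\bar x)-J_p(x),u-\bar x\rangle . \tag{2.1}$$

We use the following standard facts; see [2] for (a) and [19] for (b).

**Lemma 2.1.** *(a) $J_p$ is bounded and uniformly continuous on bounded sets.*

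*(b) For every bounded set $S\subset\mathcal X$ there is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $\Delta_p(\bar x,x)\ge\psi(\|\bar x-x\|)$ for all $x,\bar x\in S$.*

For $p\ge2$, the space $\mathcal X$ is called $p$-convex if one can take $\psi(t)=c_pt^p$ with some $c_p>0$ on all of $\mathcal X$. Hilbert spaces are $2$-convex, and $\ell^s$ and $L^s$ with $1<s<\infty$ are $\max\{s,2\}$-convex [19].

**Lemma 2.2.** *Let $T\in L(\mathcal X,\mathcal Y)$, $g\in\mathcal Y$ and $\beta>0$, and suppose that $\|g-Tu_0\|<\beta$ for some $u_0$. For each $x\in\mathcal X$, the function $\Delta_p(\cdot,x)$ has a unique minimizer $x^+$ on $\{u:\|g-Tu\|\le\beta\}$. There is $w\in\mathcal Y^*$ such that*

$$J_p(x^+)-J_p(x)=T^*w,\qquad \langle w,g-Tx^+\rangle=\beta\|w\|. \tag{2.2}$$

*Moreover, for all $u\in\mathcal X$,*

$$\langle J_p(x^+)-J_p(x),u-x^+\rangle\ge\|w\|\big(\beta-\|g-Tu\|\big). \tag{2.3}$$

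*Proof.* The function is continuous, strictly convex and coercive, and the set is nonempty, closed and convex. Hence $x^+$ exists and is unique.

The indicator function of the closed ball of radius $\beta$ in $\mathcal Y$ is continuous at $g-Tu_0$. The sum and chain rules for subdifferentials [20, Section 2.8] therefore give $J_p(x^+)-J_p(x)=T^*w$ with $w$ in the normal cone of this ball at $g-Tx^+$. This is (2.2). The left side of (2.3) equals $\langle w,g-Tx^+\rangle-\langle w,g-Tu\rangle$, and (2.3) follows. □

## 3. The method

**Assumption 3.1.** (a) Equation (1.1) has a solution $x^\dagger$, and there is $\rho>\Delta_p(x^\dagger,x_0)$, where $x_0$ is the initial guess, such that

$$B_\rho:=\{x\in\mathcal X:\Delta_p(x^\dagger,x)\le\rho\}\subset D(F).$$

(b) $F$ is Fréchet differentiable on $B_\rho$, and $F':B_\rho\to L(\mathcal X,\mathcal Y)$ is continuous.

(c) There are $0\le\eta<1$ and a nondecreasing function $\omega:[0,\infty)\to[0,\eta]$ such that

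$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\omega(\|\bar x-x\|)\,\|F(\bar x)-F(x)\|,\qquad x,\bar x\in B_\rho. \tag{3.1}$$

We write $\omega_0:=\lim_{t\downarrow0}\omega(t)$. The choice $\omega\equiv\eta$ is the cone condition of [8]. Condition (1.2) on a sufficiently small ball gives $\omega(t)=\min\{Kt,\eta\}$ and $\omega_0=0$. In [8] the ball is written with the arguments of $\Delta_p$ interchanged. Like [7], we use the order in which the iteration is monotone, and we take $x_0$ in the interior.

The set $B_\rho$ is closed. It is also bounded, because

$$\Delta_p(x^\dagger,x)\ge(1-1/p)\|x\|^p-\|x\|^{p-1}\|x^\dagger\|.$$

From now on $\psi$ denotes a function as in Lemma 2.1 (b) for $S=B_\rho$.

The method has parameters $\mu$ and $\tau$ with

$$\eta<\mu<1-2\omega_0,\qquad \tau>\frac{1+\eta}{\mu-\eta}, \tag{3.2}$$

and a radius $\sigma\ge0$. For $\omega\equiv\eta$, conditions (3.2) are those of [8]. Start with $x_0^\delta=z_0^\delta=x_0$. Given $x_n^\delta$ and $z_n^\delta$, evaluate $F$ and $F'$ at $z_n^\delta$ and put

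$$r_n^\delta:=\|y^\delta-F(z_n^\delta)\|,\qquad \ell_n^\delta(x):=\|y^\delta-F(z_n^\delta)-F'(z_n^\delta)(x-z_n^\delta)\|.$$

If $r_n^\delta\le\tau\delta$, stop and set $n_\delta:=n$. Otherwise define

$$x_{n+1}^\delta:=\operatorname{argmin}\{\Delta_p(x,x_n^\delta):\ \ell_n^\delta(x)\le\mu r_n^\delta\}, \tag{3.3}$$

and choose any $z_{n+1}^\delta$ with $\|z_{n+1}^\delta-x_{n+1}^\delta\|\le\sigma$ and

$$\ell_n^\delta(z_{n+1}^\delta)\le\min\Big\{\ell_n^\delta(x_{n+1}^\delta),\ \inf_{\|z-x_{n+1}^\delta\|\le\sigma}\ell_n^\delta(z)+\sigma r_n^\delta\Big\}. \tag{3.4}$$

An exact minimizer of $\ell_n^\delta$ on the ball exists by reflexivity and satisfies (3.4). The term $\sigma r_n^\delta$ permits an inexact solution. A run uses $F$ and $F'$ only at the $n_\delta+1$ points $z_0^\delta,\dots,z_{n_\delta}^\delta$.

If $\sigma=0$, then $z_n^\delta=x_n^\delta$, and the multiplier $w$ in (2.2) for problem (3.3) is nonzero. For any $s>1$, (2.2) then says that $x_{n+1}^\delta$ minimizes

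$$\frac1s\,\ell_n^\delta(x)^s+\alpha\Delta_p(x,x_n^\delta),\qquad \alpha=\frac{(\mu r_n^\delta)^{s-1}}{\|w\|},$$

and that $\ell_n^\delta(x_{n+1}^\delta)=\mu r_n^\delta$. This is the scheme of [8].

We fix some constants, none of which is needed to run the method. By (3.2),

$$\nu:=\eta+\frac{1+\eta}{\tau}<\mu,$$

and there is $t_0>0$ such that

$$\kappa:=\frac{\mu+\omega(t_0)}{1-\omega(t_0)}<1 .$$

Put

$$Q:=\frac{\mu+\eta}{1-\eta}\ge\kappa,\qquad C_1:=(Q/\kappa)^{\rho/\psi(t_0/3)},\qquad C_2:=1+\frac{C_1\|y-F(x_0)\|}{\tau-1}.$$

By Lemma 2.1 (a), $\Delta_p(x^\dagger,\cdot)$ is uniformly continuous on bounded sets. We can thus choose $0<\bar\sigma\le\min\{1,t_0/3\}$ so that

$$\Delta_p(x^\dagger,x)\le\Delta_p(x^\dagger,x_0)\ \text{ and }\ \|z-x\|\le\bar\sigma\quad\Longrightarrow\quad z\in B_\rho . \tag{3.5}$$

In the rest of this section, Assumption 3.1 and (3.2) hold, $0\le\sigma\le\bar\sigma$, and $\delta\ge0$. We set $n_\delta=\infty$ if the method never stops. We omit the superscript $\delta$ on the iterates and write

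$$T_n:=F'(z_n),\qquad R(u):=\|y^\delta-F(u)\|,\qquad d_n:=\|x_{n+1}-x_n\|.$$

**Lemma 3.1.** *The iterates are well-defined and lie in $B_\rho$. For $n<n_\delta$ there is $w_n\in\mathcal Y^*$ with $J_p(x_{n+1})-J_p(x_n)=T_n^*w_n$ such that every solution $\hat x\in B_\rho$ of (1.1) satisfies $\ell_n(\hat x)\le\nu r_n$ and*

$$\Delta_p(\hat x,x_{n+1})+\Delta_p(x_{n+1},x_n)+(\mu-\nu)r_n\|w_n\|\le\Delta_p(\hat x,x_n). \tag{3.6}$$

*For each $t>0$, at most $\rho/\psi(t)$ indices $n<n_\delta$ satisfy $d_n>t$.*

*Proof.* Suppose that $\Delta_p(x^\dagger,x_n)\le\Delta_p(x^\dagger,x_0)$, that $z_n\in B_\rho$, and that $r_n>\tau\delta$. By (3.1),

$$\ell_n(\hat x)\le\delta+\eta\|y-F(z_n)\|\le(1+\eta)\delta+\eta r_n\le\nu r_n<\mu r_n. \tag{3.7}$$

Hence Lemma 2.2 applies to (3.3) and yields $x_{n+1}$ and $w_n$. Combining (2.1), (2.3) and (3.7) gives (3.6). Taking $\hat x=x^\dagger$ and using (3.5), we find $x_{n+1},z_{n+1}\in B_\rho$, and the induction continues.

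Summing (3.6) gives $\sum_n\psi(d_n)\le\sum_n\Delta_p(x_{n+1},x_n)\le\rho$, which proves the last assertion. □

For $u\in B_\rho$ and $t\ge\|u-z_n\|$, condition (3.1) implies $|R(u)-\ell_n(u)|\le\omega(t)(R(u)+r_n)$. We will use this in both directions:

$$R(u)\le\frac{\ell_n(u)+\omega(t)r_n}{1-\omega(t)},\qquad \ell_n(u)\le2R(u)+\omega(t)r_n. \tag{3.8}$$

**Lemma 3.2.** *For all integers $0\le n<m\le n_\delta$,*

$$\max\{r_m,R(x_m)\}\le C_1\kappa^{m-n}r_n. \tag{3.9}$$

*If $0<\delta\le1$, then $n_\delta\le1+\log(C_2/\delta)/\log(1/\kappa)$.*

*Proof.* Both $x_{n+1}$ and $z_{n+1}$ lie within $d_n+2\sigma$ of $z_n$, and $\ell_n\le\mu r_n$ at both points. The first inequality in (3.8) gives

$$\max\{r_{n+1},R(x_{n+1})\}\le\kappa_nr_n,\qquad \kappa_n:=\begin{cases}\kappa,&d_n\le t_0/3,\\ Q,&d_n>t_0/3.\end{cases}$$

By Lemma 3.1, the second case occurs at most $\rho/\psi(t_0/3)$ times. Thus every finite set $I$ of indices below $n_\delta$ satisfies

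$$\prod_{n\in I}\kappa_n\le C_1\kappa^{|I|}. \tag{3.10}$$

This proves (3.9), and shows that $n_\delta<\infty$ when $\delta>0$.

If $n_\delta\ge1$, then $\delta<r_0/\tau$. Hence $r_0\le\|y-F(x_0)\|+r_0/\tau$, and so

$$C_1r_0/\tau\le C_2. \tag{3.11}$$

The bound on $n_\delta$ now follows from $\tau\delta<r_{n_\delta-1}\le C_1\kappa^{n_\delta-1}r_0$. □

The next lemma is the source of the acceleration. If $N$ consecutive steps are short, then the iterate reached after them lies in the trust region of the first step. That first step therefore gains as much as the $N$ steps are guaranteed to gain, up to the linearization error at distance $3\sigma$.

**Lemma 3.3.** *Let $0<\delta\le1$ and $\sigma>0$, let $N\ge2$ be an integer, and suppose that*

$$\varepsilon:=\frac{2\omega(3\sigma)+\sigma+2C_1\kappa^N}{1-\omega(3\sigma)}<1. \tag{3.12}$$

*Then*

$$n_\delta\le\frac{\log(C_2/\delta)}{\log(1/\varepsilon)}+N+\frac{N\rho}{\psi(\sigma/N)}. \tag{3.13}$$

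*Proof.* We may assume $n_\delta\ge1$. Call an index $n\ge0$ *good* if $n+N\le n_\delta$ and $d_k\le\sigma/N$ for all $n\le k<n+N$.

Let $n$ be good and put $u:=x_{n+N}$. Then

$$\|u-x_{n+1}\|\le\sigma,\qquad \|u-z_n\|\le2\sigma,\qquad \|z_{n+1}-z_n\|\le3\sigma.$$

Thus $u$ competes in the infimum in (3.4). The fact that $u$ is computed later does not matter, since (3.4) compares $z_{n+1}$ with every point of the ball. By the second inequality in (3.8) and by (3.9),

$$\ell_n(z_{n+1})\le\ell_n(u)+\sigma r_n\le\big(2C_1\kappa^N+\omega(3\sigma)+\sigma\big)r_n.$$

The first inequality in (3.8), applied to $z_{n+1}$, now gives

$$r_{n+1}\le\varepsilon r_n\qquad\text{for every good } n. \tag{3.14}$$

Let $\Gamma$ be the number of good indices. All of them are at most $n_\delta-2$. We use (3.14) at the good indices, and $r_{n+1}\le\kappa_nr_n$ with (3.10) at the remaining indices $n\le n_\delta-2$. This yields

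$$\tau\delta<r_{n_\delta-1}\le C_1\varepsilon^\Gamma r_0 .$$

By (3.11), $\Gamma\le\log(C_2/\delta)/\log(1/\varepsilon)$.

It remains to count the indices $n<n_\delta$ that are not good. Fewer than $N$ of them have $n+N>n_\delta$. For each of the others there is $k\in\{n,\dots,n+N-1\}$ with $d_k>\sigma/N$. By Lemma 3.1 there are at most $\rho/\psi(\sigma/N)$ such $k$, and each accounts for at most $N$ values of $n$. Adding the three counts gives (3.13). □

## 4. Convergence analysis

In this section, symbols without the superscript $\delta$ refer to the run with $\delta=0$ and $\sigma=0$. Thus $\{x_n\}$ is the unmodified Levenberg-Marquardt sequence for exact data. Let $n_*\le\infty$ be its stopping index, that is, the first $n$ with $F(x_n)=y$.

**Lemma 4.1.** *Let Assumption 3.1 and (3.2) hold. There is a solution $x_*\in B_\rho$ of (1.1) such that $x_{n_*}=x_*$ if $n_*<\infty$, and $x_n\to x_*$ if $n_*=\infty$.*

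*Proof.* Only the case $n_*=\infty$ needs a proof. For $n<m$, (3.1) and (3.9) give

$$\|T_n(x_m-x^\dagger)\|\le\|T_n(x_m-x_n)\|+\|T_n(x^\dagger-x_n)\|\le(1+\eta)(C_1+2)r_n.$$

Put $D_n:=\Delta_p(x^\dagger,x_n)$. For $l<m$, it follows from (2.1) and (3.6) that

$$\Delta_p(x_m,x_l)=D_l-D_m+\sum_{n=l}^{m-1}\langle w_n,T_n(x_m-x^\dagger)\rangle\le\Big(1+\frac{(1+\eta)(C_1+2)}{\mu-\nu}\Big)(D_l-D_m).$$

The sequence $\{D_n\}$ is nonincreasing and nonnegative, so $\{x_n\}$ is a Cauchy sequence by Lemma 2.1 (b). Its limit lies in $B_\rho$, and it solves (1.1) because $r_n\to0$ by (3.9). □

The points $z_n^\delta$ need not be unique or depend continuously on the data. This causes no difficulty when the radius shrinks with $\delta$.

**Lemma 4.2.** *Let Assumption 3.1 and (3.2) hold, and let $\sigma=\sigma(\delta)\to0$ as $\delta\to0$. For every integer $0\le n\le n_*$, we have $n_\delta\ge n$ for small $\delta$, and $x_n^\delta\to x_n$ and $z_n^\delta\to x_n$ as $\delta\to0$.*

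*Proof.* The assertion is clear for $n=0$. Assume it for some $n<n_*$. Then $r_n^\delta\to r_n>0$, so $n_\delta\ge n+1$ for small $\delta$. By the continuity of $F$ and $F'$, we have $\ell_n^\delta\to\ell_n$ uniformly on bounded sets.

Fix $0<t<1$ and put

$$u:=(1-t)x_{n+1}+tx^\dagger,\qquad u^\delta:=(1-t)x_{n+1}^\delta+tx^\dagger.$$

Convexity and (3.7) give

$$\ell_n(u)\le\big(\mu-t(\mu-\nu)\big)r_n,\qquad \ell_n^\delta(u^\delta)\le\big(\mu-t(\mu-\nu)\big)r_n^\delta.$$

Therefore $\ell_n^\delta(u)\le\mu r_n^\delta$ and $\ell_n(u^\delta)\le\mu r_n$ for small $\delta$.

We apply (2.3) to the noisy step with the point $u$, and to the exact step with the point $u^\delta$. With $h:=x_{n+1}^\delta-x_{n+1}$, we obtain

$$\langle J_p(x_{n+1}^\delta)-J_p(x_n^\delta),h\rangle\le Ct,\qquad -\langle J_p(x_{n+1})-J_p(x_n),h\rangle\le Ct,$$

where $C$ depends only on $p$ and $B_\rho$. Since

$$\langle J_p(x_{n+1}^\delta)-J_p(x_{n+1}),h\rangle=\Delta_p(x_{n+1}^\delta,x_{n+1})+\Delta_p(x_{n+1},x_{n+1}^\delta),$$

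adding the two inequalities gives

$$\psi(\|h\|)\le\langle J_p(x_n^\delta)-J_p(x_n),h\rangle+2Ct.$$

The first term on the right tends to zero by Lemma 2.1 (a), and $t$ is arbitrary. Hence $x_{n+1}^\delta\to x_{n+1}$. The same holds for $z_{n+1}^\delta$, since $\sigma\to0$. □

We can now prove the main result. It holds for any data with $\|y^\delta-y\|\le\delta$ and any choices made in (3.4).

**Theorem 4.3.** *Let $\mathcal X$ be uniformly convex and uniformly smooth, and let $\mathcal Y$ be a Banach space. Let Assumption 3.1 and (3.2) hold, and let $0\le\sigma(\delta)\to0$ as $\delta\to0$. Then the method (3.3)–(3.4) is well-defined whenever $\sigma(\delta)\le\bar\sigma$, and it has the following properties as $\delta\to0$.*

*(a) We have $n_\delta=O(1+|\log\delta|)$. Both $x_{n_\delta}^\delta$ and $z_{n_\delta}^\delta$ converge in norm to the solution $x_*$ of Lemma 4.1. In particular, they converge to $x^\dagger$ if this is the only solution in $B_\rho$.*

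*(b) If $\sigma(\delta)>0$ tends to zero so slowly that*

$$\psi(\sigma(\delta)/N)\,|\log\delta|\to\infty\qquad\text{for every } N\in\mathbb N, \tag{4.1}$$

*then*

$$\limsup_{\delta\to0}\frac{n_\delta}{|\log\delta|}\le\Big(\log\frac{1-\omega_0}{2\omega_0}\Big)^{-1}. \tag{4.2}$$

*For $\omega_0=0$ the right side is read as $0$, so that $n_\delta=o(|\log\delta|)$.*

*(c) Let $p\ge2$, let $\mathcal X$ be $p$-convex, and let $\omega(t)\le Kt^\theta$ with $0<\theta\le1$. Put $\Lambda:=|\log\delta|$, and take $\sigma(\delta)=c\,\Lambda^{-1/p}(\log\Lambda)^3$ for small $\delta$, with any fixed $c>0$. Then*

$$n_\delta\le\frac p\theta\,\frac{\Lambda}{\log\Lambda}\Big(1+O\Big(\frac{\log\log\Lambda}{\log\Lambda}\Big)\Big). \tag{4.3}$$

*Proof.* (a) Well-definedness and the bound on $n_\delta$ are contained in Lemmas 3.1 and 3.2. For each integer $n\le n_*$, inequality (3.6) with $\hat x=x_*$ and Lemma 4.2 give

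$$\limsup_{\delta\to0}\Delta_p(x_*,x_{n_\delta}^\delta)\le\lim_{\delta\to0}\Delta_p(x_*,x_n^\delta)=\Delta_p(x_*,x_n).$$

By Lemma 4.1, the infimum of the right side over $n$ is zero. Lemma 2.1 (b) yields $x_{n_\delta}^\delta\to x_*$, and then $z_{n_\delta}^\delta\to x_*$ because $\sigma\to0$.

(b) From $\omega_0\le\eta<\mu<1-2\omega_0$ we get $\omega_0<1/3$. Hence

$$\varepsilon_N:=\frac{2\omega_0+2C_1\kappa^N}{1-\omega_0}<1$$

for all large $N$. Fix such an $N$. The number $\varepsilon$ in (3.12) tends to $\varepsilon_N$ as $\delta\to0$, and the last two terms of (3.13) are $o(|\log\delta|)$ by (4.1). Thus the left side of (4.2) is at most $1/\log(1/\varepsilon_N)$. Letting $N\to\infty$ proves (4.2).

(c) We use $\psi(t)=c_pt^p$ and choose $N:=\lceil\log\Lambda/\log(1/\kappa)\rceil$. For small $\delta$ we have $N\ge2$ and $\kappa^N\le1/\Lambda\le\sigma\le\sigma^\theta$. Therefore $\varepsilon\le C\sigma^\theta$ with $C$ independent of $\delta$, and

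$$\log(1/\varepsilon)\ge\frac\theta p\log\Lambda-3\theta\log\log\Lambda-O(1).$$

So the first term of (3.13) obeys the bound (4.3). Since $p\ge2$, the other two terms satisfy

$$N+\frac{\rho N^{p+1}}{c_p\sigma^p}=O\big(\Lambda(\log\Lambda)^{1-2p}\big)=O\big(\Lambda(\log\Lambda)^{-3}\big).$$

This completes the proof. □

**Remark 4.4.** Part (a) with $\sigma=0$ and $\omega\equiv\eta$ recovers the conclusions of [8, Theorem 4.3]. The proof given there bounds the left side of (4.2) by $\big(\log\frac{1-\eta}{\mu+\eta}\big)^{-1}$. The bound (4.2) is strictly smaller, since $\omega_0\le\eta<\mu$. Without the trust region step, the order $|\log\delta|$ is attained even for linear $F$, where $r_n^\delta=\mu^nr_0^\delta$.

Radii satisfying (4.1) always exist. Choose $\Lambda_k\uparrow\infty$ with $\Lambda_k\psi(k^{-2})\ge k$, and put $\sigma=1/k$ when $\Lambda_k\le|\log\delta|<\Lambda_{k+1}$. The radius in (c) requires no knowledge of $K$ or $\theta$.

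**Remark 4.5.** The point $z_{n_\delta}^\delta$ meets the discrepancy principle, but its error may contain a component of size $\sigma$ introduced by (3.4). An output that is itself a Bregman projection can be obtained from the last linearization. Let $n=n_\delta$, and let $\tilde x^\delta$ minimize $\Delta_p(\cdot,x_n^\delta)$ subject to $\ell_n^\delta\le\mu\tau\delta$.

As in (3.7), every solution $\hat x\in B_\rho$ has $\ell_n^\delta(\hat x)\le\nu\tau\delta$. Lemma 2.2 and (2.1) give $\Delta_p(\hat x,\tilde x^\delta)\le\Delta_p(\hat x,x_n^\delta)$. Hence $\tilde x^\delta\in B_\rho$ and $\tilde x^\delta\to x_*$. Moreover, (3.8) gives $\|y^\delta-F(\tilde x^\delta)\|\le Q\tau\delta$, and $Q<1$ in the parameter range of [8].

**Example 4.6.** We recall a standard example from [6]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, and let $f\in L^2(\Omega)$. Let $F(c)=u$ be the solution of $-\Delta u+cu=f$ with smooth Dirichlet data, and take $\mathcal X=\mathcal Y=L^2(\Omega)$.

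Near a nonnegative $c^\dagger\in L^2(\Omega)$, the operators $A(c)=-\Delta+c:H^2\cap H_0^1\to L^2$ have uniformly bounded inverses. The map $F$ is continuously differentiable there, and

$$F(\bar c)-F(c)-F'(c)(\bar c-c)=-A(c)^{-1}\big[(\bar c-c)(F(\bar c)-F(c))\big].$$

Since $H^2\subset L^\infty$ and $A(c)$ is symmetric, $\|A(c)^{-1}v\|_{L^2}\le K\|v\|_{L^1}$. The Cauchy-Schwarz inequality then gives (1.2). For initial guesses close to $c^\dagger$, Theorem 4.3 (c) yields

$$n_\delta\le(2+o(1))\frac{|\log\delta|}{\log|\log\delta|},$$

with no smoothness assumption on $c^\dagger$.

## 5. Optimality of the number of steps

Let $2\le p<\infty$ and $\mathcal X=\mathcal Y=\ell^p(\mathbb N\times\mathbb N)$. This space is isometric to $\ell^p$, and it is uniformly smooth and $p$-convex. We write $x=(x^{(1)},x^{(2)},\dots)$ with blocks $x^{(k)}\in\ell^p(\mathbb N)$, and $e_i$ denotes the $i$th unit vector of a block. The initial guess and the data will be $x_0=0$ and $y^\delta=y=0$.

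A *deterministic method* is any rule that produces points $u_1,u_2,\ldots\in\mathcal X$, where $u_m$ is a function of $\delta$ and of the pairs $(F(u_l),F'(u_l))$, $l<m$. The method receives the whole operator $F'(u_l)$, and its other computations are unrestricted. Its output is counted as its last point, which is then repeated. The scheme of Section 3, with a fixed selection rule in (3.4), is of this form with $u_m=z_{m-1}^\delta$.

Fix once and for all a smooth function $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,1/2]$ and $\phi=1$ on $[1,\infty)$. Let $M\ge1$ be a bound for $|\phi'|$ and $|\phi''|$. Given $0\le\theta\le1$, $0<\eta<1$ and $0<a\le1$, put

$$\gamma:=\frac{\eta}{4M},\qquad a_k:=a\big(k\log^2(k+2)\big)^{-1/p},\qquad b_1:=1,\qquad b_{k+1}:=\gamma a_k^\theta b_k.$$

Then $\{a_k\}$ is decreasing, $a_k\le1$, $\sum_ka_k^p<\infty$, and $b_k\le4^{1-k}$. For a sequence of indices $i_1,i_2,\ldots\in\mathbb N$, define $F:=W-G$ by $(Wx)^{(k)}:=b_kx^{(k)}$ and

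$$G(x)^{(1)}:=b_1a_1e_{i_1},\qquad G(x)^{(k+1)}:=b_{k+1}a_{k+1}\,\phi\big(x^{(k)}_{i_k}/a_k\big)\,e_{i_{k+1}}. \tag{5.1}$$

**Lemma 5.1.** *For every choice of the indices, $F$ has a Lipschitz continuous Fréchet derivative and satisfies (3.1) on all of $\mathcal X$ with $\omega(t)=\eta\min\{1,t\}^\theta$, read as $\omega\equiv\eta$ when $\theta=0$. The only zero of $F$ is $x^\dagger=(a_ke_{i_k})_{k\ge1}$. Moreover,*

$$x^{(k)}_{i_k}\le a_k/2\quad\Longrightarrow\quad\|F(x)\|\ge a_kb_k/4. \tag{5.2}$$

*Proof.* Let $h=\bar x-x$ and $h_k:=h^{(k)}_{i_k}$. Define $G'(x)$ by differentiating (5.1) block by block. Then

$$\|G'(\bar x)-G'(x)\|\le M\|h\|\sup_k\frac{b_{k+1}}{a_k},$$

and the supremum is finite. The Taylor estimate below, which also holds with $2M|v|^2$ on its right side, shows that the remainder is $O(\|h\|^2)$. So $G'$ is the Fréchet derivative of $G$, and it is Lipschitz continuous.

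Block $k+1$ of $G(\bar x)-G(x)$ has norm at most $Mb_{k+1}|h_k|\le M\gamma b_k|h_k|$. Since $M\gamma\le1/2$,

$$\|F(\bar x)-F(x)\|\ge\tfrac12\|Wh\|. \tag{5.3}$$

For real $t$ and $v$ we have

$$|\phi(t+v)-\phi(t)-\phi'(t)v|\le2M|v|\min\{1,|v|\}^\theta.$$

Block $k+1$ of $G(\bar x)-G(x)-G'(x)h$ therefore has norm at most

$$2Mb_{k+1}|h_k|\min\{1,|h_k|/a_k\}^\theta=2M\gamma\,b_k|h_k|\min\{a_k,|h_k|\}^\theta\le\frac\eta2\min\{1,\|h\|\}^\theta\,b_k|h_k|.$$

Summing the $p$th powers and using (5.3) gives (3.1).

Finally, $F(x^\dagger)=0$ because $\phi(1)=1$. Inequality (5.3), applied to $x$ and $x^\dagger$, gives both uniqueness and (5.2). □

Thus these operators satisfy Assumption 3.1 for any $\rho>\Delta_p(x^\dagger,0)$. They are ill-posed, since $b_k\to0$. Taking $a$ small makes $\|x^\dagger-x_0\|$ as small as we wish.

**Theorem 5.2.** *Let $2\le p<\infty$, $0\le\theta\le1$, $0<\eta<1$, $0<a\le1$ and $\tau>0$. For every deterministic method and every sequence $\{\delta_j\}\subset(0,1)$ tending to zero, there is a single operator $F$ of the form (5.1) with the following property. Let $m_j\le\infty$ be the first $m$ for which the run with noise level $\delta_j$ has $\|F(u_m)\|\le\tau\delta_j$. Then*

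$$\liminf_{j\to\infty}\frac{m_j\log|\log\delta_j|}{|\log\delta_j|}\ge\frac p\theta\qquad\text{if }\theta>0, \tag{5.4}$$

*and*

$$\liminf_{j\to\infty}\frac{m_j}{|\log\delta_j|}\ge\frac1{\log(4M/\eta)}\qquad\text{if }\theta=0. \tag{5.5}$$

*Proof.* Let $F_n$ be the operator obtained from $F$ by replacing all blocks of $G$ after the $n$th by zero. It depends only on $i_1,\dots,i_n$. Since $\phi$ and $\phi'$ vanish on $(-\infty,1/2]$,

$$x^{(k)}_{i_k}\le a_k/2\ \text{ for all } k\ge n\quad\Longrightarrow\quad F(x)=F_n(x),\quad F'(x)=F_n'(x). \tag{5.6}$$

Put $\Lambda_j:=|\log\delta_j|$ and $k_j:=\lceil\Lambda_j^{1/2}\rceil$. Let $u_{j,1},u_{j,2},\dots$ be the points that the method produces for the noise level $\delta_j$ when its $l$th query is answered by

$$\big(F_{k_j+l}(u_{j,l}),\,F'_{k_j+l}(u_{j,l})\big).$$

The point $u_{j,m}$ depends only on $i_1,\dots,i_{k_j+m-1}$.

We choose the indices recursively. Suppose that $i_1,\dots,i_{k-1}$ are fixed. Since $k_j\to\infty$, only finitely many pairs $(j,m)$ satisfy $k_j+m\le k$, and the corresponding points $u_{j,m}$ are already determined. The $k$th block of each of them has only finitely many entries larger than $a_k/2$. We choose $i_k$ different from the positions of all these entries. In the end,

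$$(u_{j,m})^{(k)}_{i_k}\le a_k/2\qquad\text{whenever } k\ge k_j+m. \tag{5.7}$$

By (5.6) and (5.7), all the answers agree with those of the resulting operator $F$. Hence, by induction on $m$, the points $u_{j,m}$ are the actual points of the method for $F$.

It suffices to consider those $j$ with $m_j<\infty$. Put $k:=k_j+m_j$, which tends to infinity with $j$. By (5.2) and (5.7), $a_kb_k/4\le\tau\delta_j$. In other words,

$$(k-1)\log\frac1\gamma+\theta\sum_{i<k}\log\frac1{a_i}+\log\frac1{a_k}\ge\Lambda_j-\log(4\tau). \tag{5.8}$$

If $\theta>0$, the left side of (5.8) is $(\theta/p+o(1))\,k\log k$. Either $k>\Lambda_j$ or $\log k\le\log\Lambda_j$, and in both cases

$$k\ge\Big(\frac p\theta-o(1)\Big)\frac{\Lambda_j}{\log\Lambda_j}.$$

If $\theta=0$, the left side of (5.8) is $(1+o(1))\,k\log(1/\gamma)$, so

$$k\ge(1-o(1))\frac{\Lambda_j}{\log(4M/\eta)}.$$

Since $m_j=k-k_j$ and $k_j=o(\Lambda_j/\log\Lambda_j)$, both (5.4) and (5.5) follow. □

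The bounds (4.3) and (5.4) have the same leading term. In $\ell^p$, the scheme of Section 3 therefore attains the asymptotically optimal worst-case number of evaluations for every $0<\theta\le1$. Under the cone condition alone, (4.2) and (5.5) have the same order, and the ratio of their constants tends to $1$ as $\eta\to0$. We have not determined the optimal constant for a fixed $\eta$ in that case.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), 71–120.

[2] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[3] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), 400–408.

[4] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), 79–95.

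[5] M. Hanke, *The regularizing Levenberg-Marquardt scheme is of optimal order*, J. Integral Equations Appl., 22 (2010), 259–283.

[6] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), 21–37.

[7] A. Ishida and S. Nagayasu, *Convergence of Levenberg-Marquardt method in Banach spaces*, arXiv:2610.39131, 2026.

[8] Q. Jin, *On the regularizing Levenberg-Marquardt scheme in Banach spaces*, preprint, Australian National University, 2011.

[9] Q. Jin and H. Yang, *Levenberg-Marquardt method in Banach spaces with general convex regularization terms*, Numer. Math., 133 (2016), 655–684.

[10] B. Kaltenbacher, *A convergence rates result for an iteratively regularized Gauss-Newton-Halley method in Banach space*, arXiv:1409.5655, 2014.

[11] B. Kaltenbacher, A. Klassen and M. L. Previatti de Souza, *The Ivanov regularized Gauss-Newton method in Banach space with an a posteriori choice of the regularization radius*, arXiv:1910.01811, 2019.

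[12] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, 12 (1976), 747–756.

[13] A. Leitão, F. Margotti and B. F. Svaiter, *Range-relaxed criteria for choosing the Lagrange multipliers in the Levenberg-Marquardt method*, IMA J. Numer. Anal., 41 (2021), 2962–2989.

[14] F. Margotti, M. Pauleti and A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC Preprint 2023/12, Karlsruhe Institute of Technology, 2023.

[15] J. J. Moré, *The Levenberg-Marquardt algorithm: implementation and theory*, in Numerical Analysis, Lecture Notes in Math. 630, Springer, Berlin, 1978, 105–116.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), 309–327.

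[18] A. Rodomanov and Yu. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program., 194 (2022), 159–190.

[19] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991), 1127–1138.

[20] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
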